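# Batch Normalization over Many Batches: A Threshold for Exact Convex Models of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ergen et al. (2022) showed that training a two-layer ReLU network with weight decay and full-batch Batch Normalization (BN) is equivalent to a second-order cone program. We ask whether such a program exists when the data are normalized in $B$ separate batches of size $s$. The answer has a threshold at $B_0=\lfloor d/(s-1)\rfloor$, where $d$ is the input dimension. Suppose that $s\ge5$ and $B_0\ge3$. If $B\le B_0$, then almost every data matrix admits an exact second-order cone formulation. If $B\ge B_0+22$, then almost every data matrix admits no exact formulation of any size, even one that uses semidefinite, exponential and power cones. The dimensions of standard CIFAR experiments lie in the second regime. We also show that approximate formulations of polynomial size exist at fixed data rank, and that a wide third layer restores an exact formulation.

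## 1 Introduction

BN (Ioffe & Szegedy, 2015) centers and rescales each neuron using the statistics of the current batch. Ergen et al. (2022) found that, when this batch is the whole training set, a scalar-output two-layer ReLU network with BN and weight decay is equivalent to a constrained group lasso on whitened data. Practical networks use many batches, and their paper gives experimental evidence that the full-batch model describes such networks well. This raises the question of whether the mini-batch problem has an exact convex model of its own. The whitening argument does not extend, since a neuron is now divided by a different norm in each batch. We show that an exact model exists while the centered batches are linearly independent, and that it generically disappears a constant number of batches later.

### 1.1 Related Work

**Batch Normalization:** Normalizing over separate sub-batches is known as ghost BN (Hoffer et al., 2017). Wu et al. (2023) showed that single-shuffle SGD with BN targets a risk that depends on the partition into batches, and they analyzed this risk for linear models with BN applied to the input. We study the same kind of risk with trainable weights inside the normalization.

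**Convex Neural Networks:** Wide two-layer networks solve convex problems over the convex hull of the neuron outputs (Bach, 2017). Pilanci & Ergen (2020) reduced the scalar-output ReLU case to a finite second-order cone (SOC) program. Vector outputs lead to copositive and completely positive programs (Sahiner et al., 2021; Prakhya et al., 2024). Normalization layers are treated by Ergen et al. (2022), Ergen & Pilanci (2021) and Wang et al. (2022), always with statistics taken over the whole training set. We know of no earlier finite exact formulation, and no impossibility result, for several batches.

**Conic Representability:** Scheiderer (2018) disproved the conjecture of Helton & Nie (2009) that every convex semialgebraic set is a projected spectrahedron. Later counterexamples include sets of separable states (Fawzi, 2021) and copositive cones (Bodirsky et al., 2022). Saunderson (2020) gave obstructions for products of low-dimensional cones. We use Scheiderer's local obstruction, with a short extension to exponential and power cones. Our main task is to find this obstruction inside the training problem for almost every data matrix. Our positive result uses a theorem of Scheiderer (2024) on curves.

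### 1.2 Our Contributions

- We prove that linearly independent batches admit an exact SOC formulation, however many there are (Theorem 2.1).
- We prove that, for almost every data matrix, 22 further batches rule out every exact formulation over the standard cones (Theorem 2.2). The constant is independent of the dimension and the batch size.
- We give approximate SOC formulations for arbitrary data (Theorem 2.3), and exact ones for wide networks of depth at least three on almost all data (Theorem 3.1).

All proofs are in the Appendix.

### 1.3 Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $(\cdot)_+$ for the entrywise ReLU, and $\mathbb R_+=[0,\infty)$. The polar of a set $F$ is $F^\circ=\{v: v^Tf\le1\ \forall f\in F\}$. "Almost every" refers to Lebesgue measure.

The data matrix $X\in\mathbb R^{n\times d}$ is split into fixed batches $X_1,\dots,X_B\in\mathbb R^{s\times d}$, so $n=Bs$. Let $P=I_s-\frac1s\mathbf 1\mathbf 1^T$ be the projection onto $H=\mathbf 1^\perp\subset\mathbb R^s$. We assume that each $\bar X_b=PX_b$ is nonzero, and write $\bar X$ for these matrices stacked.

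A vector $w$ is *admissible* if $\bar X_bw\ne0$ for all $b$. A neuron with admissible weights $w$, scale $\gamma$ and shift $\alpha$ has output
$$
h(w,\gamma,\alpha)=\Big(\big(\gamma\,u_b(w)+\alpha\mathbf 1/\sqrt s\,\big)_+\Big)_{b=1}^B\in\mathbb R^n,
\qquad u_b(w)=\frac{\bar X_bw}{\|\bar X_bw\|}.
$$
This is the usual BN layer, without a stabilizing constant, up to an overall factor $1/\sqrt s$. For $\beta>0$, width $m\ge n+1$ and labels $y\in\mathbb R^n$, the training problem is
$$
p^*(y)=\inf\ \frac12\Big\|\sum_{j=1}^m\omega_j\,h(w_j,\gamma_j,\alpha_j)-y\Big\|^2+\frac\beta2\sum_{j=1}^m\big(\|w_j\|^2+\gamma_j^2+\alpha_j^2+\omega_j^2\big).\tag{1}
$$
The case $B=1$ is the two-layer problem of Ergen et al. (2022).

**Definition 1.1.** The *standard cones* are the half-line, the second-order cones, the positive semidefinite cones, and the three-dimensional exponential and power cones. A set is *representable* if it has the form
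$$
\{\pi(\zeta):\ \mathcal M_j(\zeta)\in\mathcal C_j,\ j=1,\dots,N\},\tag{2}
$$
where $\pi$ and the $\mathcal M_j$ are affine maps on a finite-dimensional space and the $\mathcal C_j$ are standard cones. An *exact conic formulation* of (1) is a representable set $E$ such that
$$p^*(y)=\inf\{t:(y,t)\in E\}\qquad\text{for all }y\in\mathbb R^n.$$
We say *SOC-representable* and *exact SOC formulation* when only half-lines and second-order cones occur.

**Remark 1.1.** The size and coefficients of the program may depend on $X$ and $\beta$ in any way. We only require that the labels enter the constraints affinely. Without some such requirement, one could write the number $p^*(y)$ into the program. Theorem 2.2 of Ergen et al. (2022) is an exact SOC formulation in this sense.

### 1.4 Overview of Our Results

Let $\mathcal U$ be the closure of the set of tuples $u(w)=(u_1(w),\dots,u_B(w))$. Define the compact sets
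$$
\mathcal A=\Big\{\big((\gamma u_b+\alpha\mathbf 1/\sqrt s)_+\big)_{b=1}^B:\ u\in\mathcal U,\ \gamma\ge0,\ \gamma^2+\alpha^2=1\Big\},
\qquad K=\operatorname{conv}(\mathcal A\cup-\mathcal A).
$$
We call the points of $\pm\mathcal A$ *atoms*. Let $\|f\|_K=\inf\{t\ge0:f\in tK\}$, which may be infinite.

**Lemma 1.1.** *We have*
$$
p^*(y)=\min_f\ \tfrac12\|f-y\|^2+\beta\|f\|_K=\max_{v\in\beta K^\circ}\ v^Ty-\tfrac12\|v\|^2.\tag{3}
$$
*Problem (1) has an exact conic formulation if and only if $K$ is representable. It has an exact SOC formulation if and only if $K$ is SOC-representable.*

The identity (3) follows from the usual rescaling argument, so strong duality survives mini-batching. What is at stake is a finite description of the convex problem. Each centered batch has $s-1$ degrees of freedom, and the answer depends on how $B$ compares with
$$B_0=\lfloor d/(s-1)\rfloor.$$

## 2 Two-layer Networks

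### 2.1 High-dimensional Regime ($B\le B_0$)

When the centered batches are linearly independent, a neuron can choose each $u_b$ freely. The batches are then coupled only through $(\gamma,\alpha)$.

**Theorem 2.1.** *Let $s\ge3$ and suppose that $\bar X$ has rank $B(s-1)$. Then (1) has an exact SOC formulation, which depends only on $B$, $s$ and $\beta$.*

The hypothesis holds for almost every $X$ when $B\le B_0$. It also holds for every $X$ of full row rank, which is the regime where Ergen et al. (2022) obtain a closed form for one batch.

**Remark 2.1.** Our formulation enumerates sign patterns and has exponential size. It is explicit except for the convex hull of one curve in $\mathbb R^3$, whose SOC representation is supplied by Scheiderer (2024).

### 2.2 No Exact Convex Formulation ($B\ge B_0+22$)

**Theorem 2.2.** *Let $s\ge5$, $B_0\ge3$ and $B\ge B_0+22$. For almost every $X\in\mathbb R^{n\times d}$, the set $K$ is not representable. Hence (1) has no exact conic formulation, for any $\beta>0$.*

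The proof constructs a face of $K$. We first fix the outputs of $B_0+1$ batches, which also fixes $(\gamma,\alpha)$. We choose the shift so large that a ReLU is off only when $u_b$ lies in a tiny spherical cap. We then require one ReLU in the next batch to be off and make one more valid inequality tight. This confines the direction of $w$ to a small two-dimensional patch.

On that patch, the normalizers of 21 batches generate every Taylor polynomial of degree six. Some nonnegative sextics are not sums of squares, and this contradicts representability.

**Remark 2.2.** The fully connected CIFAR experiments of Ergen et al. (2022) have $n=50000$, $d=3072$ and $s\in\{100,500,1000\}$. The corresponding pairs $(B_0,B)$ are $(31,500)$, $(6,100)$ and $(3,50)$, and all three satisfy the hypotheses. We do not verify the conclusion for the CIFAR matrix itself. It holds with probability one after any perturbation that has a density, however small.

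**Remark 2.3.** The theorem extends to vector outputs, because the label matrix $[y,0,\dots,0]$ has optimal value $p^*(y)$. It also shows that there is no representable model of the regularizer $\|\cdot\|_K$ that could be combined with other convex losses.

For special data, the same failure occurs in dimension three, where the full-batch program has polynomial size.

**Proposition 2.1.** *For all $d\ge3$, $s\ge4$ and $B\ge22$, there is a data matrix for which (1) has no exact conic formulation.*

### 2.3 Approximate Convex Formulation

The preceding results concern exactness. At fixed rank, there are approximate formulations of size polynomial in $n$, $1/\varepsilon$ and $\|y\|/\beta$, regardless of how the batches are conditioned.

**Theorem 2.3.** *Let $r=\operatorname{rank}\bar X$, $y\ne0$, $\varepsilon>0$ and $T=\lceil\sqrt n\,\|y\|/(2\beta\varepsilon)\rceil$. There are $N\le2(n+1)(3nsT)^{r-1}$ matrices $F_i\in\mathbb R^{n\times2}$ and convex sectors $S_i\subset\mathbb R^2$ such that*
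$$
\min_{q_i,q_i'\in S_i}\ \frac12\Big\|\sum_{i=1}^NF_i(q_i-q_i')-y\Big\|^2+\beta\sum_{i=1}^N\big(\|q_i\|+\|q_i'\|\big)\tag{4}
$$
*lies between $p^*(y)$ and $(1+\varepsilon)^2p^*(y)$.*

## 3 Deep Networks

Consider a scalar-output network with $L$ layers. Every hidden layer applies BN over the same $B$ batches, followed by ReLU, and weight decay acts on all parameters. Let $p_L^*(y)$ be the infimum of the analogue of (1).

**Theorem 3.1.** *Let $L\ge3$ and $s\ge3$, and let every hidden layer have width at least $n+1$. For any $d$ and $B$ and almost every $X$, the function $p_L^*$ equals the value function in Theorem 2.1. In particular, it has an exact SOC formulation.*

In the regime of Theorem 2.2, the same data therefore admit no exact formulation at depth two and an exact SOC formulation at every larger depth. A wide first layer can make the batches independent at arbitrarily small cost.

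## 4 Concluding Remarks

We located the point at which exact conic models of two-layer BN networks cease to exist, up to a constant number of batches. We leave open the 21 values $B_0<B<B_0+22$, and the generic behavior above the threshold when $B_0\le2$ or $s\le4$. We also do not know whether the formulation in Theorem 2.1 can be given polynomial size. Our results concern a fixed partition into batches. Random reshuffling ties together the labels of overlapping batches, and its value function would need a separate analysis.

## References

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18, 2017.

A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.

A. Bostan and P. Dumas. Wronskians and linear independence. *Amer. Math. Monthly*, 117, 2010.

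T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 14, 1965.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 85, 1994.

T. Ergen and M. Pilanci. Revealing the structure of deep neural networks via convex duality. *ICML*, 2021.

T. Ergen, A. Sahiner, B. Ozturkler, J. Pauly, M. Mardani, and M. Pilanci. Demystifying batch normalization in ReLU networks: Equivalent convex optimization models and implicit regularization. *ICLR*, 2022. arXiv:2103.01499.

H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension 3×2. *Comm. Math. Phys.*, 386, 2021.

J. Gouveia, P. Parrilo, and R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38, 2013.

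J. W. Helton and J. Nie. Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. *SIAM J. Optim.*, 20, 2009.

E. Hoffer, I. Hubara, and D. Soudry. Train longer, generalize better: Closing the generalization gap in large batch training of neural networks. *NeurIPS*, 2017.

S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.

M. Pilanci and T. Ergen. Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks. *ICML*, 2020.

K. Prakhya, T. Birdal, and A. Yurtsever. Convex formulations for training two-layer ReLU neural networks. arXiv:2410.22311, 2024.

A. Sahiner, T. Ergen, J. Pauly, and M. Pilanci. Vector-output ReLU neural network problems are copositive programs: Convex analysis of two layer networks and polynomial-time algorithms. *ICLR*, 2021.

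J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.*, 30, 2020.

C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2, 2018.

C. Scheiderer. Convex hulls of curves in $n$-space. arXiv:2410.02359, 2024.

Y. Wang, Y. Hua, E. Candès, and M. Pilanci. Overparameterized ReLU neural networks learn the simplest models: Neural isometry and exact recovery. arXiv:2209.15265, 2022.

D. X. Wu, C. Yun, and S. Sra. On the training instability of shuffling SGD with batch normalization. *ICML*, 2023.

C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals. Understanding deep learning (still) requires rethinking generalization. *Comm. ACM*, 64, 2021.

# Appendix

## A Representable Sets

### A.1 Standard Properties

We use two standard facts of conic programming (see Ben-Tal & Nemirovski, 2001; Gouveia et al., 2013). Both also hold with "SOC-representable" throughout.

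**(R1)** Affine images, affine preimages and finite intersections of representable sets are representable. So is the convex hull of finitely many compact representable sets.

**(R2)** A nonempty representable set $F$ has a representation (2) with the following property. An affine function $\ell$ is nonnegative on $F$ if and only if, identically in $\zeta$,
$$
\ell(\pi(\zeta))=c+\sum_j\langle Z_j,\mathcal M_j(\zeta)\rangle\quad\text{for some }c\ge0,\ Z_j\in\mathcal C_j^*.\tag{5}
$$
Consequently, the set of such $\ell$ is representable, and so is $F^\circ$.

To obtain (R2), restrict $\zeta$ to the affine hull of the feasible set. Replace each cone by its smallest face containing the feasible values of $\mathcal M_j$. The representation is then strictly feasible, and (5) is conic duality. Faces and duals of standard cones are linearly isomorphic to products of standard cones, so these operations stay within the class.

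### A.2 Proof of Lemma 1.1

The rescaling follows Ergen et al. (2022). Since $h(w,\gamma,\alpha)=h(-w,-\gamma,\alpha)$, each neuron output lies in $\sqrt{\gamma^2+\alpha^2}\,\mathcal A$. The network output $f$ therefore satisfies
$$\|f\|_K\le\sum_j|\omega_j|\sqrt{\gamma_j^2+\alpha_j^2}\le\frac12\sum_j(\gamma_j^2+\alpha_j^2+\omega_j^2).$$

Conversely, let $\|f\|_K<\infty$. By Carathéodory's theorem, $f$ is $\|f\|_K$ times a convex combination of $n+1$ atoms. Approximate these atoms by signed neuron outputs, rescale so that $\omega_j^2=\gamma_j^2+\alpha_j^2$, and shrink each $w_j$ toward zero. The last two steps do not change the network output. This proves the first equality in (3), and the second is Fenchel duality.

Let $G=\{(v,c):v\in\beta K^\circ,\ c\ge\frac12\|v\|^2\}$, the epigraph of the conjugate of $p^*$. If $K$ is representable, so is $G$. By (R2), so is
$$\operatorname{epi}p^*=\{(y,t):t+c-v^Ty\ge0\ \ \forall(v,c)\in G\}.$$
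If $E$ is an exact formulation, then
$$G=\{(v,c):t+c-v^Ty\ge0\ \ \forall(y,t)\in E\}$$
is representable. Hence so are its projection $\beta K^\circ$ and the set $K=K^{\circ\circ}$. The SOC case is identical. ∎

## B The High-dimensional Regime

### B.1 Proof of Theorem 2.1

Let $\Sigma_\mu=\{z\in\mathbb R^s:\|z\|=1,\ \mathbf 1^Tz=\mu\}$. By the rank assumption, $\mathcal U$ is the product of $B$ unit spheres of $H$. With $\mu=\sqrt s\,\alpha$, this gives
$$\mathcal A=\big\{((z_b)_+)_{b=1}^B:\ z_1,\dots,z_B\in\Sigma_\mu,\ |\mu|\le\sqrt s\big\}.$$
Let $\mathcal A_{\rm out}$ and $\mathcal A_{\rm in}$ be the parts with $|\mu|\ge1$ and $|\mu|\le1$.

**The range $|\mu|\ge1$.** For a closed orthant $O\subset\mathbb R^s$, consider the compact convex set $\{z\in O:\|z\|\le1,\ \mathbf 1^Tz=\mu\}$. An extreme point with $\|z\|<1$ has at most one nonzero entry, since otherwise it can be moved along some $\pm(e_i-e_j)$. But then $\|z\|=|\mu|\ge1$. So all extreme points lie in $\Sigma_\mu\cap O$.

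For orthants $O_1,\dots,O_B$ and a choice of sign, it follows that the SOC-representable set
$$\{(z_b)_b:\ z_b\in O_b,\ \|z_b\|\le1,\ \mathbf 1^Tz_1=\dots=\mathbf 1^Tz_B,\ \pm\mathbf 1^Tz_1\ge1\}$$
is the convex hull of its points with all $\|z_b\|=1$. ReLU is linear on this set. Thus $\mathcal A_{\rm out}^\circ$ is a finite intersection of polars of SOC-representable sets, and is SOC-representable.

**The range $|\mu|\le1$.** We compute $\phi(v,\mu)=\max_{z\in\Sigma_\mu}v^Tz_+$ for $v\in\mathbb R^s$. Put
$$\tau(\mu)=\tfrac12\big(\mu+\sqrt{2-\mu^2}\big).$$
Then $\tau\ge0\ge\mu-\tau$, and $\tau e_i+(\mu-\tau)e_j\in\Sigma_\mu$ for $i\ne j$. Hence
$$\phi(v,\mu)\ge\tau(\mu)\max_iv_i.\tag{6}$$

*If $v\le0$, then (6) is an equality.* For $z\in\Sigma_\mu$, put $t=\|z_+\|_1$, so that $t-\mu=\|(-z)_+\|_1\ge0$. Then $1\le t^2+(t-\mu)^2$, which gives $2t-\mu\ge\sqrt{2-\mu^2}$, that is, $t\ge\tau(\mu)$. Therefore $v^Tz_+\le t\max_iv_i\le\tau(\mu)\max_iv_i$.

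*If $\max_iv_i\ge0$, then*
$$
\phi(v,\mu)=\max_{c}\ \Big[\frac\mu s\mathbf 1^Tc+\sqrt{1-\mu^2/s}\ \|Pc\|\Big],\tag{7}
$$
*where $c$ ranges over the vectors obtained from $v_+$ by setting a subset of its entries to zero.*

The bracket equals $\max_{z\in\Sigma_\mu}c^Tz$. So "$\le$" follows from $v^Tz_+\le v_+^Tz_+=\max_cc^Tz$. For "$\ge$", fix $c$ and distinguish three cases.

- If $c=0$, use (6).
- If $c\ne0$ and $Pc=0$, then $c=v>0$, and $v^Tz_+\ge c^Tz$ for all $z$.
- Otherwise the maximizer of $c^Tz$ is $z=\lambda c-\theta\mathbf 1$ with $\lambda>0$. A unit vector with all entries positive has sum greater than one. So some $z_i\le0$, which gives $\theta\ge0$. Thus $z_i\le0$ wherever $c_i=0$, and $v^Tz_+=c^Tz_+\ge c^Tz$.

**Combining the batches.** We have $v\in\mathcal A_{\rm in}^\circ$ if and only if $\sum_b\phi(v_b,\mu)\le1$ for all $|\mu|\le1$. Fix a closed orthant $O\subset\mathbb R^n$, and let $I$ be the set of batches in which it makes every coordinate nonpositive. On $O$, formula (7) applies to each $b\notin I$, and each of its vectors $c_b$ is a linear function of $v_b$.

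Thus $v\in O$ lies in $\mathcal A_{\rm in}^\circ$ if and only if, for all choices of vectors $c_b$ ($b\notin I$) and indices $i_b$ ($b\in I$),
$$
\Big(\frac1s\sum_{b\notin I}\mathbf 1^Tc_b,\ \ \sum_{b\notin I}\|Pc_b\|,\ \ \sum_{b\in I}(v_b)_{i_b}\Big)\in\Gamma^\circ,\tag{8}
$$
where
$$\Gamma=\big\{\big(\mu,\sqrt{1-\mu^2/s},\tau(\mu)\big):|\mu|\le1\big\}.$$

The closed convex hull of any one-dimensional semialgebraic subset of $\mathbb R^3$ is SOC-representable (Scheiderer, 2024, Corollary 1.4). By (R2), so is $\Gamma^\circ$. The second coordinate is nonnegative on $\Gamma$, so the second entry of (8) can be replaced by an auxiliary variable that bounds it from above. Hence $\mathcal A_{\rm in}^\circ\cap O$ is SOC-representable. So are $\mathcal A^\circ\cap O$ and
$$K^\circ\cap O=(\mathcal A^\circ\cap O)\cap-\big(\mathcal A^\circ\cap(-O)\big).$$

Finally, $\Sigma_{-1}$ contains $-e_1$ and all permutations of $\frac13(1,-2,-2,0,\dots,0)$. So $\mathcal A$ contains $\frac13e_i$ for every coordinate vector $e_i$ of $\mathbb R^n$, and $K^\circ$ is compact. It is the convex hull of the sets $K^\circ\cap O$, and is SOC-representable by (R1). Now apply (R2) and Lemma 1.1. ∎

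## C The Regime of Many Batches

### C.1 A Local Obstruction

For semidefinite cones, the next lemma is a version of the argument of Scheiderer (2018), in the analytic style of Fawzi (2021). We give a full proof that also covers the three-dimensional cones. The *$j$-jet* of a function at a point is its Taylor polynomial of degree $j$ there.

**Lemma C.1.** *Let $\Phi$ be a vector-valued semialgebraic map that is analytic near $0\in\mathbb R^2$. Suppose that the 6-jets at $0$ of the constant $1$ and the coordinates of $\Phi$ span all polynomials of degree at most six. Then $\operatorname{conv}\Phi(\Omega)$ is not representable for any sufficiently small neighborhood $\Omega$ of $0$.*

**Proof.** Fix a positive definite sextic form $M(t,x)$ on $\mathbb R\times\mathbb R^2$ that is not a sum of squares. The Motzkin form plus a small multiple of $(t^2+\|x\|^2)^3$ is one, because the cone of sums of squares is closed. There is $c_0>0$ with $M(t,x)\ge c_0\|x\|^6$.

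*Test functions.* In the span of $1$ and the coordinates of $\Phi$, choose a subspace on which taking the 6-jet at $0$ is bijective. Taking the 6-jet at $a$ is then bijective for $a$ near $0$, with uniformly bounded inverse. For $0<\rho\le1$, let $f_{a,\rho}$ be the element whose 6-jet at $a$ is $M(\rho,x-a)$. On a fixed disc around $0$, these functions are uniformly bounded and satisfy
$$|f_{a,\rho}(x)-M(\rho,x-a)|\le C\|x-a\|^7,\tag{9}$$
with $C$ independent of $a$ and $\rho$. If $\Omega$ lies in this disc and has diameter at most $c_0/C$, then $f_{a,\rho}\ge0$ on $\Omega$ for every $a\in\Omega$.

*Decomposition.* Suppose that $\operatorname{conv}\Phi(\Omega)$ is representable. Write half-lines and second-order cones as semidefinite constraints, and take a representation as in (R2).

All standard cones are definable in the structure $\mathbb R_{\rm an,exp}$, which is o-minimal and has analytic cell decomposition (van den Dries & Miller, 1994). We use two consequences. A definable family of nonempty sets has a definable selection (van den Dries, 1998), and a definable function on an open set is analytic on a dense open subset.

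Hence there are an open disc $D\subset\Omega$ and an analytic choice of feasible points $\zeta(x)$ with $\pi(\zeta(x))=\Phi(x)$ on $D$. After shrinking $D$, the square roots $R_j(x)=\mathcal M_j(\zeta(x))^{1/2}$ of the semidefinite blocks are analytic as well.

For a semidefinite block, $\langle Z_j,\mathcal M_j(\zeta(x))\rangle=\|Z_j^{1/2}R_j(x)\|_F^2$. So (5) writes each $f_{a,\rho}$ on $D$ as a sum of a fixed number of nonnegative terms of two kinds:

1. squares $q^2$, where $q$ lies in the finite-dimensional space $U$ spanned by $1$ and the entries of the $R_j$;
2. functions $r\in V_j$, where $\mathcal C_j$ is an exponential or power cone and $V_j$ is spanned by the three coordinates of $\mathcal M_j(\zeta(x))$.

*Choice of $a$.* If analytic functions $r_1,\dots,r_e$ on $D$ are linearly independent, then some generalized Wronskian $\det(\Delta_ir_l)_{i,l}$ is not identically zero, where $\Delta_i$ is a partial derivative of order at most $i-1$ (Bostan & Dumas, 2010). Since $\dim V_j\le3$, we can fix $a\in D$ at which taking the 2-jet is injective on every $V_j$.

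*Rescaling.* Let $\rho\to0$. By (9), $\rho^{-6}f_{a,\rho}(a+\rho x)\to M(1,x)$ uniformly on compact sets. Every term of the decomposition, evaluated at $a+\rho x$, is therefore $O(\rho^6)$ on compact sets.

A function $q$ in a term of the first kind is bounded on $D$ uniformly in $\rho$, so it stays in a bounded subset of $U$. By Taylor's theorem, $\rho^{-3}q(a+\rho x)$ is a polynomial of degree at most three plus $O(\rho)$.

For a term $r$ of the second kind, fix a norm on $V_j$. Injectivity of the 2-jet gives
$$\sup_{\|x\|\le1}|r(a+\rho x)|\ge c_1\rho^2\|r\|$$
for some $c_1>0$ and all small $\rho$. Hence $\|r\|=O(\rho^4)$, and $\rho^{-6}r(a+\rho x)$ is a polynomial of degree at most two plus $O(\rho)$.

These error bounds hold on every compact set. The polynomials are bounded on the unit disc, so they converge along a subsequence. In the limit, $M(1,x)$ is a sum of squares of cubics and of quadratics that are nonnegative on $\mathbb R^2$. Such quadratics are sums of squares. Homogenizing shows that $M$ is a sum of squares, a contradiction. ∎

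### C.2 A Face of $K$

Let $\kappa=\sqrt{1-1/s}$. We call the unit vectors $\nu_i=-Pe_i/\kappa$, $i=1,\dots,s$, *spikes*. The $i$th entry of any $u\in H$ is $-\kappa\,\nu_i^Tu$.

**Lemma C.2.** *Let $1\le k<B$. Let $w_0,w_1,w_2$ be a basis of a subspace $W\subset\mathbb R^d$, and put*
$$w(x)=w_0+x_1w_1+x_2w_2,\qquad\Phi(x)=\big(u_b(w(x))\big)_{b>k}.$$
*Suppose there are $w'\in\mathbb R^d$, $\eta\in H$ and unit vectors $\xi_1,\dots,\xi_k\in H$, with no $\xi_b$ a spike, such that:*

- **(C1)** *For each $b\le k$, either $\bar X_bW\subset\mathbb R\xi_b$ and $u_b(w_0)=\xi_b$, or $\bar X_bW=0$ and $\bar X_bw'=\xi_b$.*
- **(C2)** *The form $\eta^T\bar X_{k+1}$ vanishes on $W$. It is positive at every $w\notin W$ that satisfies $\bar X_bw\in\mathbb R_+\xi_b$ for all $b\le k$.*
- **(C3)** *Each $\bar X_b$ with $b>k$ is injective on $W$. Moreover $u_{k+1}(w_0)=\nu_1$, and $u_b(w_0)$ is not a spike for $b>k+1$.*
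- **(C4)** *The map $\Phi$ satisfies the jet hypothesis of Lemma C.1.*

*Then $K$ is not representable.*

**Proof.** For a small angle $\vartheta>0$, choose $(\gamma,\alpha)$ on the unit circle with $\gamma>0$ and $\alpha=\gamma\sqrt{s-1}\cos\vartheta$. For a unit vector $u\in H$,
$$(\gamma u+\alpha\mathbf 1/\sqrt s)_i=\gamma\kappa\,(\cos\vartheta-\nu_i^Tu).\tag{10}$$
This entry is positive unless $u$ is within angle $\vartheta$ of $\nu_i$.

We now pass three times to the set where a valid affine inequality is tight. Each resulting face is the convex hull of the atoms it contains. By (R1), each is representable if $K$ is.

*First face.* For $b\le k$, the unit vector $z_b=\gamma\xi_b+\alpha\mathbf 1/\sqrt s$ is strictly positive when $\vartheta$ is small. Each block $h_b$ of an atom has norm at most one. So $\sum_{b\le k}z_b^Th_b\le k$, with equality exactly when $h_b=z_b$ for all $b\le k$.

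In that case $h\in\mathcal A$, and its first $k$ pre-activations equal the $z_b$. The atoms of this face are thus exactly those given by the chosen $(\gamma,\alpha)$ and by tuples $u\in\mathcal U$ with $u_b=\xi_b$ for $b\le k$.

*Second face.* The first entry of $h_{k+1}$ is nonnegative on the first face. By (10), it vanishes exactly when $\nu_1^Tu_{k+1}\ge\cos\vartheta$. For small $\vartheta$, the other $s-1$ entries are then positive. Since $\mathbf 1^Tu_{k+1}=0$, the vector $u_{k+1}$ is an affine function of $h$ on the atoms of this face.

*Third face.* Take an atom of the second face, given by $u\in\mathcal U$. Write $u$ as a limit of tuples $u(w^{(j)})$ with $\|w^{(j)}\|=1$, and pass to a convergent subsequence. The limit is a unit vector $w$ with $\bar X_bw\in\mathbb R_+u_b$ for all $b$.

If $\bar X_{k+1}w=0$, then (C2) gives $w\in W$, contradicting (C3). Hence $u_{k+1}=u_{k+1}(w)$. By (C2), $\eta^Tu_{k+1}\ge0$, with equality exactly when $w\in W$. Let $F$ be the face on which equality holds.

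*The atoms of $F$.* By (C3), $u_{k+1}$ maps the unit sphere of $W$ homeomorphically onto the unit sphere of $\bar X_{k+1}W$. So, for small $\vartheta$, the vectors $w\in W$ with $\nu_1^Tu_{k+1}(w)\ge\cos\vartheta$ are the positive multiples of $w(x)$ for $x$ in a neighborhood $\Omega_\vartheta$ of $0$. These neighborhoods shrink to $\{0\}$ as $\vartheta\to0$. Since the $\bar X_b$ with $b>k$ are injective on $W$, each atom of $F$ has $(u_b)_{b>k}=\Phi(x)$ for some $x\in\Omega_\vartheta$.

Conversely, let $x\in\Omega_\vartheta$. By (C1) and (C3), $w(x)+\epsilon w'$ is admissible for small $\epsilon>0$, and
$$u(w(x)+\epsilon w')\to(\xi_1,\dots,\xi_k,\Phi(x))\qquad(\epsilon\downarrow0).$$
So every $x\in\Omega_\vartheta$ occurs.

By (C3) and (10), all pre-activations in the batches $b>k+1$ are positive on these atoms when $\vartheta$ is small. Thus $(u_b)_{b>k}$ is an affine function of $h$ on the atoms of $F$, and $\operatorname{conv}\Phi(\Omega_\vartheta)$ is an affine image of $F$. By Lemma C.1, it is not representable for small $\vartheta$. ∎

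### C.3 The Jets of the Normalizers

Conditions (C3) and (C4) depend only on the matrices $Y_b=\bar X_b[w_0\ w_1\ w_2]$ with $b>k$.

**Lemma C.3.** *Let $B\ge k+21$, and let $H'\subset H$ be a subspace of dimension at least three that contains $\nu_1$. Let $\mathcal Y$ be the affine space of tuples $(Y_b)_{b>k}$ with columns in $H$ such that $Y_{k+1}$ has first column $\nu_1$ and all columns in $H'$. Then (C3) and (C4) hold on a dense subset of $\mathcal Y$.*

**Proof.** Condition (C3) holds on a dense open subset. Put $\tilde x=(1,x_1,x_2)^T$ and
$$g_b(x)=\|Y_be_1\|/\|Y_b\tilde x\|.$$
The polynomials of degree at most five in two variables form a space of dimension 21. Let $\delta$ be the determinant of the coefficient matrix of the 5-jets at $0$ of $g_{k+1},\dots,g_{k+21}$. It is a rational function on $\mathcal Y$, defined wherever the first columns of the $Y_b$ are nonzero.

Consider the point of $\mathcal Y$ given by the rank-one matrices $Y_b=\nu_1(1,-a_b^T)$, with $a_b\in\mathbb R^2$. There, for $x$ near $0$,
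$$g_b(x)=\frac1{1-a_b^Tx}=\sum_{i,j\ge0}\binom{i+j}{i}a_{b1}^ia_{b2}^j\,x_1^ix_2^j.$$
Choose $a_{k+1},\dots,a_{k+21}$ so that no nonzero polynomial of degree at most five vanishes at all of them. Then $\delta\ne0$ at this point, and hence on a dense open subset of $\mathcal Y$.

Where $\delta\ne0$, the 6-jets of $1$, $x_1g_b$ and $x_2g_b$ span all polynomials of degree at most six. Where (C3) also holds, $Y_b$ has a left inverse. Then $x_1g_b$ and $x_2g_b$ are linear combinations of the coordinates of
$$u_b(w(x))=g_b(x)\,Y_b\tilde x/\|Y_be_1\|.$$
This gives (C4). ∎

### C.4 Proof of Theorem 2.2

Put $k=B_0+1\ge4$, so that $B\ge k+21$ and
$$(k-1)(s-1)\le d<k(s-1).$$
By the Tarski–Seidenberg theorem, the data matrices that satisfy the hypotheses of Lemma C.2 form a semialgebraic set. A semialgebraic set with empty interior has measure zero. Applying this to the complement, it suffices to prove that these data matrices are dense.

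The tuple $(\bar X_b)$ ranges over all tuples of linear maps $\mathbb R^d\to H$. We start from a tuple in which every collection of batches, stacked, has maximal rank. Such tuples are dense. Any $k-1$ batches are then jointly surjective, and any $k$ batches are jointly injective. We will reach the hypotheses of Lemma C.2 by arbitrarily small perturbations.

**Step 1: choosing $W$.** Let $Q$ be the quotient of $H^k$ by the image of $(\bar X_1,\dots,\bar X_k)$. It has dimension $k(s-1)-d\ge1$. Let $G_b:H\to Q$ be induced by the inclusion of the $b$th factor. Each $G_b$ is onto, since the other $k-1$ batches are jointly surjective.

The batches $3,\dots,k+1$ are jointly surjective, so there is $w_0$ with
$$\bar X_bw_0=0\quad(3\le b\le k),\qquad\bar X_{k+1}w_0=\nu_1.$$
Then $G_1\bar X_1w_0=-G_2\bar X_2w_0$. Let $\Lambda\subset Q$ be a one-dimensional subspace containing this vector. For each $b\le4$, choose a one-dimensional subspace $\ell_b\subset G_b^{-1}(\Lambda)$ that contains $\bar X_bw_0$.

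The four-dimensional space $\ell_1\times\dots\times\ell_4\times\{0\}^{k-4}$ is mapped into $\Lambda$ by the quotient map. It therefore meets the image of $(\bar X_1,\dots,\bar X_k)$ in dimension at least three. So there is a three-dimensional subspace $W\ni w_0$ with
$$\bar X_bW\subset\ell_b\quad(b\le4),\qquad\bar X_bW=0\quad(5\le b\le k).$$
Complete $w_0$ to a basis of $W$. Since $\dim H\ge4$, there is a unit vector $\eta\in H$ orthogonal to $\bar X_{k+1}W$.

**Step 2: adjusting the restrictions to $W$.** For $b\le4$, apply a small rotation of $H$ to $\bar X_b$ and $\ell_b$ so that $\ell_b$ contains no spike. Then perturb the restriction $W\to\ell_b$ so that $\bar X_bw_0\ne0$, and set $\xi_b=u_b(w_0)$. For $5\le b\le k$, take any unit vector $\xi_b\in H$ such that neither $\xi_b$ nor $-\xi_b$ is a spike.

For $b>k$, perturb the restrictions to $W$ using Lemma C.3 with $H'=H\cap\eta^\perp$. Now (C3) and (C4) hold, and $\eta^T\bar X_{k+1}$ still vanishes on $W$. All remaining perturbations will vanish on $W$.

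**Step 3: obtaining (C2).** The first $k$ batches induce a linear map
$$\Psi:\ \mathbb R^d/W\longrightarrow\bigoplus_{b=1}^4(H/\ell_b)\ \oplus\ \bigoplus_{b=5}^kH.$$
The target has dimension $k(s-1)-4\ge d-3$. Adding to the $\bar X_b$ maps that vanish on $W$ changes $\Psi$ arbitrarily. We may therefore assume that $\Psi$ is injective.

The form $\eta^T\bar X_{k+1}$ descends to $\mathbb R^d/W$, so it factors through $\Psi$. Hence there are numbers $c_b$ such that
$$
\eta^T\bar X_{k+1}w=\sum_{b=5}^kc_b\sigma_b\qquad\text{whenever }\bar X_bw=\sigma_b\xi_b\text{ for all }b\le k.\tag{11}
$$
Adding $\epsilon\,\eta\sum_{b=5}^k\xi_b^T\bar X_b$ to $\bar X_{k+1}$ replaces each $c_b$ by $c_b+\epsilon$. We may thus assume that no $c_b$ is zero. After changing the signs of some $\xi_b$ with $b\ge5$, all the $c_b$ are positive.

If all $\sigma_b\ge0$, the sum in (11) is nonnegative. If it is also zero, then $\Psi w=0$, so $w\in W$. This proves (C2), including the case $k=4$, where the sum is empty.

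Finally, the batches $5,\dots,k$ remain jointly surjective under small perturbations. So there is $w'$ with $\bar X_bw'=\xi_b$ for these $b$, and (C1) holds. Lemmas C.2 and 1.1 complete the proof. ∎

### C.5 Proof of Proposition 2.1

Appending zero columns to $X$ does not change $K$, so we may take $d=3$. Let $k=1$, $W=\mathbb R^3$, $\eta=0$ and $w'=0$. Put $\bar X_1=\xi_1w_0^T$, where $\xi_1\in H$ is a unit vector that is not a spike. Then (C1) and (C2) hold. Choose the other batches by Lemma C.3 with $H'=H$, and apply Lemmas C.2 and 1.1. ∎

## D Approximate Formulations

### D.1 Proof of Theorem 2.3

Consider the linear forms
$$w\mapsto T(\bar X_bw)_i-j(\bar X_bw)_{i'},\qquad b\le B,\quad i,i'\le s,\quad j\in\{-T,\dots,T\}.$$
There are at most $3nsT$ of them, and they span a space of dimension at most $r$. The zero sets of the nonzero forms divide $\mathbb R^d$ into at most $2(3nsT)^{r-1}$ open cells (Cover, 1965). All points of the cells are admissible. Let $\mathcal N$ contain one point from each cell.

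Fix a cell and a batch $b$. The forms with $j\in\{0,\pm T\}$ fix an entry of $\bar X_bw$ of largest magnitude, together with its sign. The remaining forms fix the ratio of every entry to this one, up to $1/T$. So $\bar X_bw/\|\bar X_bw\|_\infty$ varies by at most $\sqrt s/T$ over the cell.

The vector $u_b(w)$ is the projection of this vector onto the Euclidean unit ball, so it obeys the same bound. Since the union of the cells is dense, every point of $\mathcal U$ is within $\sqrt n/T$ of some $u(w)$ with $w\in\mathcal N$.

For each $w\in\mathcal N$, the half-plane $\{(\gamma,\alpha):\gamma\ge0\}$ splits into at most $n+1$ closed sectors on which $h(w,\gamma,\alpha)$ is linear. Let $(S_i,F_i)$ run over these sectors and linear maps. Since $\|F_iq\|_K\le\|q\|$ for $q\in S_i$, the value of (4) is at least $p^*=p^*(y)$.

For the upper bound, let $f$ be optimal in (3). Then
$$\|f\|_K\le p^*/\beta,\qquad\|f-y\|\le\sqrt{2p^*}\le\|y\|.$$
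Write $f$ as $\|f\|_K$ times a convex combination of atoms, and replace the tuple $u$ of each atom by a nearest $u(w)$ with $w\in\mathcal N$. This gives a feasible point of (4) with penalty at most $\beta\|f\|_K$. Its output differs from $f$ by at most
$$\frac{p^*\sqrt n}{\beta T}\le\frac{2\varepsilon p^*}{\|y\|}\le\varepsilon\sqrt{2p^*}.$$
The loss therefore increases by at most $(2\varepsilon+\varepsilon^2)p^*$. ∎

## E Deep Networks

### E.1 Proof of Theorem 3.1

Let $p^*_{\rm ind}$ be the value (3) when $\mathcal U$ is the whole product of $B$ unit spheres of $H$. This is the value function in Theorem 2.1. The normalized vectors of every neuron in the last hidden layer lie in this product. Dropping the penalties on the earlier layers and arguing as in Lemma 1.1 gives $p_L^*\ge p^*_{\rm ind}$.

For the converse, we use a triangular construction like that of Zhang et al. (2021). Since $s\ge3$, the unit sphere of $H$ is connected and has positive dimension. The difference of any two of the $n$ coordinates is a nonzero analytic function on the product of spheres. So the entries of $u(e_1)$ are pairwise distinct for almost every $X$.

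Take $n$ first-layer neurons with $w=e_1$ and $\gamma=1$. Choose their shifts so that the $j$th neuron is active exactly on the $j$ largest entries. After permuting rows, their outputs form a triangular matrix with nonzero diagonal. Let the remaining neurons be copies of these.

The first-layer activations now have range $\mathbb R^n$. The next layer can therefore realize any tuple of unit vectors in $H$, and we can repeat the construction up to layer $L-2$.

Multiply all parameters of layers $1,\dots,L-2$ by $\lambda>0$. This multiplies the activations of layer $L-2$ by $\lambda$ and the penalty on these layers by $\lambda^2$. For every $\lambda$, the last two layers receive an input of full row rank, so their optimal value is $p^*_{\rm ind}$. Letting $\lambda\to0$ gives $p_L^*\le p^*_{\rm ind}$. ∎
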